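# Weisfeiler and Lehman Go Stable: A Short Proof that Two Adjacencies Suffice

Claude

*Autonomous unpublished manuscript*

## Abstract

The Cellular Weisfeiler-Lehman (CWL) test colours the cells of a regular cell complex using four kinds of adjacency. Bodnar et al. proved that two of them, the boundary and upper adjacencies, already give the full power of the test. Their proof simulates one refinement process by another, with delays, and removes one adjacency at a time. We give a proof that needs no simulation. Two counts show that the full and the pruned rule have the same stable colourings, and each test returns the coarsest of these. The argument is self-contained, applies in every dimension and allows arbitrary initial colours. We also recover a bound on the number of rounds and the known comparisons of CWL with the WL, 3-WL and Simplicial WL tests.

## 1 Introduction

Message passing on a graph cannot separate graphs that the Weisfeiler-Lehman (WL) test [15] fails to separate. The CW Networks of Bodnar et al. [3] get past this limit by attaching cells to the graph and passing messages between cells. Their power is measured by the CWL test. This test reads boundary, co-boundary, lower and upper adjacencies, whereas the networks read only the first and the last. The central theorem of that work [3, Theorem 7] says that nothing is lost by this pruning.

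The original proof passes through an intermediate test with three adjacencies. One induction removes the co-boundary at the cost of a one-round delay. A second removes the lower adjacencies by doubling the number of rounds. Its inductive step argues by contradiction, using two auxiliary families of multi-sets and a further refinement statement. The theorem, however, concerns only the colouring at which refinement stops, and for that colouring a delay makes no difference.

**Main Contributions** We prove the pruning theorem by examining a single stable colouring. One division recovers the co-boundary colours, and one multiplication recovers the lower adjacent colours. The whole proof is Appendix A.1, and it assumes no lemma from earlier work. Two supplements, which that proof does not need, bound the number of rounds and derive the results of [3] on lifted graphs.

## 2 Background

**Definition 1** (see [10]). A **regular cell complex** is a space with a locally finite partition into cells such that the closure of each cell is a union of cells and is homeomorphic to a closed ball, with the cell corresponding to the interior. We write $\delta\prec\sigma$ if $\delta$ is a maximal proper face of $\sigma$. In that case $\delta$ is a **boundary cell** of $\sigma$, and $\sigma$ is a **co-boundary cell** of $\delta$.

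The pruning theorem uses only one topological fact:

> **(R)** No cell has exactly one boundary cell.

Indeed, a vertex has none. For any other cell, the closures of the boundary cells have a sphere as their union, and a sphere is not a closed ball.

Since the test runs until it stabilises, we take complexes to be finite. Proposition 7 also covers infinite ones.

**Definition 2.** A colouring $c$ gives each cell $\sigma$ a colour $c_\sigma$. The **boundary**, **co-boundary**, **lower** and **upper** multi-sets of $\sigma$ are

$$
\begin{aligned}
c_{\mathcal B}(\sigma)&=\{\!\{c_\delta \mid \delta\prec\sigma\}\!\}, &
c_{\downarrow}(\sigma)&=\{\!\{(c_\tau,c_\delta)\mid \delta\prec\sigma,\ \delta\prec\tau,\ \tau\neq\sigma\}\!\},\\
c_{\mathcal C}(\sigma)&=\{\!\{c_\delta \mid \sigma\prec\delta\}\!\}, &
c_{\uparrow}(\sigma)&=\{\!\{(c_\tau,c_\delta)\mid \sigma\prec\delta,\ \tau\prec\delta,\ \tau\neq\sigma\}\!\}.
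\end{aligned}
$$

The two on the right have one entry for each pair of cells $(\tau,\delta)$. We exclude $\tau=\sigma$, as the proofs in [3] do. Appendix A.1 covers the other convention as well.

A colouring $d$ **refines** $c$, written $d\sqsubseteq c$, if $c=\varphi\circ d$ for some map $\varphi$ of colours. Applying $\varphi$ then turns each of the four multi-sets for $d$ into the corresponding one for $c$. In the same way, the histogram of $d$ determines that of $c$.

## 3 Cellular Weisfeiler Lehman via Stable Colourings

**Overview** We recall the test, state the pruning theorem and reduce it to a fact about one colouring. The proofs are collected in Appendix A.

**The test** Fix a set of adjacencies $A\subseteq\{\mathcal B,\mathcal C,\downarrow,\uparrow\}$. To compare complexes $X$ and $Y$ with a common palette, the test $\mathrm{CWL}_A$ runs on their disjoint union.

1. Start from a colouring $c^0$. In [3] it is constant.
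2. Set $c^{t+1}_\sigma=\mathrm{HASH}\big(c^t_\sigma,(c^t_\alpha(\sigma))_{\alpha\in A}\big)$, where HASH is injective.
3. Stop when a round splits no colour class. The test distinguishes $X$ and $Y$ if their final histograms differ.

The full test, CWL, uses all four adjacencies. The **pruned** test uses $A=\{\mathcal B,\uparrow\}$.

**Theorem 3** (Pruning theorem, [3, Theorem 7]). *Started from the same colouring, the full and the pruned test end with the same partition of the cells of $X\sqcup Y$. In particular, they distinguish exactly the same pairs of regular cell complexes.*

To prove this, we describe the final partition without reference to rounds.

**Definition 4.** A colouring $c$ is **$\alpha$-stable** if $c_\alpha(\sigma)$ depends only on the colour $c_\sigma$. It is **$A$-stable** if it is $\alpha$-stable for every $\alpha\in A$.

The next lemma is the classical description of colour refinement [2, 13], stated for cells.

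**Lemma 5.** *The final colouring of $\mathrm{CWL}_A$ is the coarsest $A$-stable refinement of $c^0$.*

It therefore suffices to show that the two rules have the same stable colourings.

**Proposition 6.** *A colouring that is $\mathcal B$-stable and $\uparrow$-stable is also $\mathcal C$-stable and $\downarrow$-stable.*

**Number of rounds** Theorem 3 makes no claim about speed, but the two simulations in [3] together show that $2t+3$ pruned rounds capture $t$ full ones. The counts behind Proposition 6 give a slightly better bound.

**Proposition 7.** *On any regular cell complex, finite or not, let $a^t$ and $b^t$ be the full and pruned colourings after $t$ rounds, with $a^0=b^0$. Then $b^{2t+1}\sqsubseteq a^t\sqsubseteq b^t$.*

So for infinite complexes too, one test produces different histograms at some round if and only if the other does.

## 4 Consequences for Lifted Graphs

Stable colourings also replace the separate inductions used in [3] to compare CWL with WL and with Simplicial WL (SWL), which is CWL on simplicial complexes. In this section graphs are finite and simple, and $c^0$ is constant.

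**Definition 8.** A **skeleton-preserving lifting** $f$ assigns to each graph $G$, compatibly with isomorphisms, a finite regular cell complex with 1-skeleton $G$. The test $\mathrm{CWL}(f)$ compares graphs by running CWL on their lifts. The liftings $k$-CL, $k$-IC and $k$-C fill in, respectively, the cliques, induced cycles and simple cycles on at most $k$ vertices. In a union of these liftings, each triangle is filled once.

**Theorem 9** ([3, Theorems 13, 16, 17 and Corollary 15]).

1. *$\mathrm{CWL}(f)$ is at least as powerful as WL for every skeleton-preserving $f$.*
2. *It is strictly more powerful for $k$-CL, $k$-IC and $k$-C with $k\ge3$.*
3. *For $k_2\ge5$, CWL with $k_1\text{-CL}\cup k_2\text{-IC}$ or $k_1\text{-CL}\cup k_2\text{-C}$ is strictly more powerful than SWL with $k_1$-CL.*
4. *Some pair of graphs not distinguished by 3-WL is distinguished by CWL with $k$-CL and $k$-IC for $k\ge4$, and with $k$-C for $k\ge8$.*

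As in [3], 3-WL is the test equivalent to 2-dimensional folklore WL. A CW Network layer with injective aggregation and update is one choice of HASH for the pruned rule. By Theorem 3, all four statements therefore hold for such networks, given enough layers.

## 5 Related Work, Discussion and Conclusion

**Pruning adjacencies** The pruning theorem was proved for simplicial complexes in [4] and for regular cell complexes in [3]. The observation behind our first count, that a co-boundary cell with $n$ boundary cells appears $n-1$ times among the upper adjacencies, comes from those proofs. Choi, Kim and Yun [5] extend the theorem to suitable graded posets. They also proceed in two stages, through a test with three adjacencies.

Vialle et al. [14] prove the companion result that boundary and co-boundary adjacencies suffice. Wang and Rieck [16] note, for simplicial complexes, that this pair gives the same stable partition as the full rule. Our second count expresses the same phenomenon, and we claim no priority for it.

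**Stable colourings** Lemma 5 is standard in the theory of equitable partitions [2, 13]. Our contribution is to use it in place of the simulations. This removes the intermediate test, both time shifts, the auxiliary multi-sets and the argument by contradiction. The case of a lower neighbour with the same colour as the cell itself, which [3] leaves to the reader, becomes one term of a formula.

**Counting cycles** Fürer [9] showed that 3-WL cannot count 8-cycles. For the pair used in Theorem 9, the source [3] tabulates the counts. We avoid enumeration by the known method of expanding subgraph counts into homomorphism counts [1, 6, 12].

**Limitations** The proof of Theorem 3 works for every finite poset satisfying (R), but (R) cannot simply be dropped. Compare two disjoint two-element chains with the poset on $\{u,v,e,e'\}$ whose only relations are $u\prec e$ and $u\prec e'$. Neither has upper adjacencies, and the pruned test does not separate them. Co-boundary sizes do.

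**Conclusion** The full and pruned tests agree because they have the same stable colourings, and two counts are enough to see this.

## References

[1] V. Arvind, F. Fuhlbrück, J. Köbler and O. Verbitsky. On Weisfeiler-Leman invariance: subgraph counts and related graph properties. *J. Comput. Syst. Sci.* 113, 2020.

[2] C. Berkholz, P. Bonsma and M. Grohe. Tight lower and upper bounds for the complexity of canonical colour refinement. *Theory Comput. Syst.* 60, 2017.

[3] C. Bodnar, F. Frasca, N. Otter, Y. G. Wang, P. Liò, G. Montúfar and M. Bronstein. Weisfeiler and Lehman go cellular: CW Networks. *NeurIPS*, 2021. arXiv:2106.12575.

[4] C. Bodnar, F. Frasca, Y. G. Wang, N. Otter, G. Montúfar, P. Liò and M. Bronstein. Weisfeiler and Lehman go topological: message passing simplicial networks. *ICML*, 2021. arXiv:2103.03212.

[5] S. Choi, G. Kim and S.-Y. Yun. Weisfeiler and Lehman go categorical. arXiv:2602.06787, 2026.

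[6] R. Curticapean, H. Dell and D. Marx. Homomorphisms are a good basis for counting small subgraphs. *STOC*, 2017.

[7] R. Diestel. *Graph Theory*, 5th edition. Springer, 2017.

[8] Z. Dvořák. On recognizing graphs by numbers of homomorphisms. *J. Graph Theory* 64, 2010.

[9] M. Fürer. On the combinatorial power of the Weisfeiler-Lehman algorithm. arXiv:1704.01023, 2017.

[10] J. Hansen and R. Ghrist. Toward a spectral theory of cellular sheaves. *J. Appl. Comput. Topol.* 3, 2019.

[11] F. Fuhlbrück, J. Köbler and O. Verbitsky. Local WL invariance and hidden shades of regularity. arXiv:2002.04590, 2020.

[12] L. Lovász. *Large Networks and Graph Limits*. AMS, 2012.

[13] B. D. McKay. Practical graph isomorphism. *Congr. Numer.* 30, 1981.

[14] A. Vialle, A. Einizade, F. D. Malliaros and J. H. Giraldo. Scaling higher-order graph learning with maximal clique complexes. arXiv:2605.31373, 2026.

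[15] B. Weisfeiler and A. Leman. The reduction of a graph to canonical form and the algebra which appears therein. *NTI, Series 2*, 1968.

[16] E. X. Wang and B. Rieck. Geometry-aware simplicial message passing. arXiv:2605.06061, 2026.

## A Proofs

### A.1 The Pruning Theorem

**Proof of Lemma 5.** The final colouring refines $c^0$, and it is $A$-stable because a further round splits no class. Let $d$ be any $A$-stable refinement of $c^0$. If $d\sqsubseteq c^t$, then $d_\sigma$ determines $c^t_\sigma$. It also determines $d_\alpha(\sigma)$, and hence $c^t_\alpha(\sigma)$, for each $\alpha\in A$. So $d\sqsubseteq c^{t+1}$. By induction, $d$ refines the final colouring. $\square$

**Proof of Proposition 6.** Let $c$ be $\mathcal B$-stable and $\uparrow$-stable, and let $\sigma$ be a cell of colour $i$.

*Co-boundary.* By $\mathcal B$-stability, all cells of colour $j$ have the same number $n_j$ of boundary cells. Only colours with $n_j>0$ can occur in a co-boundary, and for these $n_j\ge2$ by (R). Each co-boundary cell of $\sigma$ with colour $j$ contributes exactly $n_j-1$ pairs of the form $(\cdot,j)$ to $c_\uparrow(\sigma)$. Hence the multiplicity of $j$ in $c_{\mathcal C}(\sigma)$ is

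$$
\frac{\text{number of pairs }(\cdot,j)\text{ in }c_\uparrow(\sigma)}{n_j-1}. \tag{1}
$$

By $\uparrow$-stability this depends on $\sigma$ only through $i$. So $c$ is $\mathcal C$-stable.

*Lower adjacencies.* We may now write $p_{ij}$ and $q_{ij}$ for the numbers of boundary and co-boundary cells of colour $j$ of any cell of colour $i$. An entry $(k,j)$ of $c_\downarrow(\sigma)$ arises by choosing $\delta\prec\sigma$ of colour $j$, and then a co-boundary cell $\tau\ne\sigma$ of $\delta$ of colour $k$. Hence the multiplicity of $(k,j)$ is

$$
p_{ij}\,\big(q_{jk}-\mathbf 1_{k=i}\big). \tag{2}
$$

This too depends on $\sigma$ only through $i$. So $c$ is $\downarrow$-stable. $\square$

**Proof of Theorem 3.** By Proposition 6, the full and the pruned rule have the same stable colourings of $X\sqcup Y$. By Lemma 5, each test ends at the coarsest of these that refines $c^0$. The final partitions therefore coincide. $\square$

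If Definition 2 is changed to allow $\tau=\sigma$, replace $n_j-1$ by $n_j$ in (1) and delete $\mathbf 1_{k=i}$ in (2). The proof is otherwise the same.

### A.2 Number of Rounds

**Proof of Proposition 7.** Local finiteness and the compactness of closed cells make all the multi-sets finite. The full rule reads everything the pruned rule reads, so $a^t\sqsubseteq b^t$ by induction.

Let $s\ge1$. The colours of $b^s$ determine boundary sizes, which is all that formula (1) requires. Thus $b^{s+1}_\delta$ determines $b^s_{\mathcal C}(\delta)$ for every cell $\delta$. Consequently $b^{s+2}_\sigma$ determines the multi-set

$$\{\!\{(b^s_{\mathcal C}(\delta),\,b^s_\delta)\mid\delta\prec\sigma\}\!\}.$$

In each entry, delete one copy of $b^s_\sigma$ from $b^s_{\mathcal C}(\delta)$ (none if $\tau=\sigma$ is allowed), and pair the remaining colours with $b^s_\delta$. Together these pairs form $b^s_\downarrow(\sigma)$.

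So $b^{s+2}_\sigma$ determines $b^s_\sigma$ and all four multi-sets of $\sigma$ for $b^s$. Hence $b^s\sqsubseteq a^t$ implies $b^{s+2}\sqsubseteq a^{t+1}$, and the claim follows from $b^1\sqsubseteq a^0$. $\square$

### A.3 Lifting Results

**Proof of Theorem 9.** Let $c$ be the final CWL colouring of $f(G)\sqcup f(H)$. By $\mathcal B$-stability, the colour of a cell determines its boundary size. It also determines its dimension, by induction: vertices have empty boundary, and the boundary cells of an $n$-cell have dimension $n-1$.

**Part 1.** The vertices form a union of colour classes. For a vertex $v$, the first coordinates of $c_\uparrow(v)$ are the colours of its neighbours. So the restriction of $c$ to the vertices is stable for WL. By the proof of Lemma 5, applied to the WL rule, it refines the final WL colouring. Equal CWL histograms therefore give equal WL histograms.

**Part 2.** A hexagon and a disjoint pair of triangles are both 2-regular on six vertices, so WL does not distinguish them. Each lifting gives the first at most one 2-cell and the second exactly two.

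**Part 3.** The cells outside the subcomplex given by $k_1$-CL are the 2-cells with more than three sides, or all 2-cells if $k_1<3$. They form a union of colour classes. The four multi-sets within the subcomplex are obtained by discarding the entries that involve those colours. So the restriction of $c$ is stable for SWL, and by Lemma 5 it refines the final SWL colouring. Equal CWL histograms therefore give equal SWL histograms.

For strictness, take a 10-cycle and a disjoint pair of 5-cycles. Neither has a triangle, and colouring by dimension is stable for SWL with equal histograms. By Lemma 5, SWL does not distinguish them. The combined liftings give the first at most one 2-cell and the second exactly two.

**Part 4.** As in [3], we use the rook's graph $R$ and the Shrikhande graph $S$, both on $\mathbb Z_4^2$. In $R$, adjacent vertices agree in exactly one coordinate. In $S$, they differ by $\pm(1,0)$, $\pm(0,1)$ or $\pm(1,1)$. It is classical that both are strongly regular with parameters $(16,6,2,2)$, and that 3-WL does not distinguish strongly regular graphs with equal parameters (see [1, 11]). For each lifting it suffices to find a boundary size that occurs a different number of times in the two lifts.

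*Cliques.* A row of $R$ is a 4-clique, which gives a cell with four boundary cells. Every neighbourhood in $S$ induces a hexagon, so $S$ has no 4-clique.

*Induced cycles.* In either graph, each of the 72 non-adjacent pairs has two common neighbours, and so is a diagonal of exactly one 4-cycle. In $R$ this cycle is always induced, which gives 36 induced 4-cycles. In $S$ there are fewer, because the common neighbours $(1,0)$ and $(1,1)$ of the non-adjacent pair $(0,0)$, $(2,1)$ are adjacent.

*Simple cycles.* We use three standard facts.

- Graphs not distinguished by 3-WL receive equally many homomorphisms from each graph of treewidth at most two [8].
- A graph of treewidth at least three contains a subdivision of $K_4$ [7].
- The number of injective homomorphisms from $F$ to $G$ is $\sum_\pi\mu_\pi\hom(F/\pi,G)$. Here $\pi$ ranges over the partitions of $V(F)$ into independent sets, $F/\pi$ is the simple quotient graph, and $\mu_\pi=\prod_{P\in\pi}(-1)^{|P|-1}(|P|-1)!$ [12, Section 5.2.3].

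Take $F=C_8$. A quotient of treewidth at least three has four vertices of degree at least three. A singleton block has degree at most two, so $\pi$ must consist of four pairs. Then $C_8/\pi=K_4$ and $\mu_\pi=1$. The number $N$ of such partitions is positive, as the closed walk $1,2,3,4,1,3,2,4,1$ in $K_4$ shows.

All other terms agree for $R$ and $S$. The numbers of injective homomorphisms from $C_8$ thus differ by

$$N\big(\hom(K_4,R)-\hom(K_4,S)\big)>0.$$

Hence $R$ has more 8-cycles than $S$. $\square$
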